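# A short proof of asymptotic normality for local quadratic estimators of conditional densities under summable ρ-mixing

Claude

*Autonomous unpublished manuscript*

## Summary

We give a short, self-contained proof of the theorem of Fan, Yao & Tong (1996) on the joint asymptotic normality of the local quadratic estimators of a conditional density and its derivative. As in that theorem, the covariate is scalar, the process is stationary with summable ρ-mixing coefficients, the kernels are bounded with bounded supports, the conditional density is smooth, and pairs of observations have bounded densities. A telescoping identity for characteristic functions replaces the blocking argument. The original condition linking the bandwidths to the mixing rate is not needed, and misprints in the two asymptotic variances are corrected. When the smoothness is uniform in the response, the conditional density is differentiable in mean and the original bandwidth condition holds, the same argument gives the asymptotic normality of their estimator of initial-value sensitivity.

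*Some key words:* Central limit theorem; Characteristic function; Conditional density function; Locally polynomial regression; ρ-mixing; Sensitivity to initial values.

## 1 Introduction

A conditional density can be estimated by regressing a kernel function of the response on the covariate. Fan, Yao & Tong (1996), henceforth FYT, did this by local quadratic fitting, and applied the estimator to measure the sensitivity of a noisy dynamical system to its initial value. Their main result, Theorem 1, is the joint asymptotic normality of the estimated density and its derivative for ρ-mixing data. Their Theorem 2 treats the estimated sensitivity measure. Both proofs are given in outline, and both rest on large and small blocks.

Blocking is the usual route in this subject. See Masry & Fan (1997) for local polynomial regression, and Xiong & Ou (2019) for a detailed treatment of conditional densities under strong mixing and censoring. One computes the variance of the dependent sum, chooses two block lengths, discards the small blocks, decouples the large ones and checks Lindeberg's condition for the block sums. The choice of lengths leaves a joint condition on the bandwidths and the mixing rate. Kernel density estimators under ρ-mixing were studied by Bradley (1983) and by Zhao & Lin (2013), the latter combining blocks with martingales. Utev (1990) gave a general central limit theorem for ρ-mixing arrays.

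There is also a line of work without blocks, based on Rio's (1995) version of Lindeberg's method; see Coulon-Prieur & Doukhan (2000) and Neumann & Paparoditis (2008). Closest to the present paper is Bardet et al. (2008). Their Lemma 3 reduces a central limit theorem to bounding the covariances between the exponential of each summand and that of the preceding partial sum. They apply it to density estimation with Lipschitz kernels under polynomial rates of weak dependence. We borrow this reduction, and Rio's device of splitting a function of a partial sum into its increments. The inequality that results, (A.2) below, has the form of Newman's (1980) inequality for associated variables.

Our aim is a simpler proof, and it comes from two observations. First, each increment of the exponential is, up to a constant, no larger than a single summand. The definition of ρ-mixing therefore bounds the contribution of each lag directly, and dominated convergence reduces the problem to independent observations. No blocks, martingales or Gaussian comparison variables are needed, nor the limiting variance of the dependent sum. Secondly, we centre the estimator at the population least squares coefficient, as is customary for misspecified regressions (White, 1980). The bias is then a deterministic integral, and no random Taylor remainder has to be controlled. The only limit theorem we quote for sums is Lindeberg's, for independent variables.

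Section 2 states the main theorem and compares it with the original. Section 3 deals with the sensitivity measure. Complete proofs are in the appendix.

## 2 Estimation of the conditional density and its derivative

### 2.1 Estimators

Let $\{(X_t,Y_t)\}$ be a strictly stationary process in $R^2$. Write $p$ for the density of $X_t$ and $g(y|x)$ for the conditional density of $Y_t$ given $X_t=x$. Put $g_j=\partial^jg/\partial x^j$ and $\dot g=g_1$. Primes denote derivatives in $y$.

Take kernels $W$ and $K$ and bandwidths $h_1$ and $h_2$, and write $K_h(z)=K(z/h)/h$. Let $(\hat\beta_0,\hat\beta_1,\hat\beta_2)$ minimise

$$
\sum_{i=1}^n\{K_{h_2}(Y_i-y)-\beta_0-\beta_1(X_i-x)-\beta_2(X_i-x)^2\}^2\,W_{h_1}(X_i-x). \tag{2.1}
$$

The estimators of FYT are $\hat g(y|x)=\hat\beta_0$ and $\hat{\dot g}(y|x)=\hat\beta_1$. They may be defined arbitrarily when the minimiser is not unique, an event whose probability tends to zero under the conditions below.

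### 2.2 Sampling properties

Let $\rho(\ell)$ be the supremum of $|\mathrm{corr}(U,V)|$ over square integrable functions $U$ of $\{(X_t,Y_t):t\le0\}$ and $V$ of $\{(X_t,Y_t):t\ge\ell\}$. We fix $(x,y)$ and use the following conditions.

(C1) $W$ and $K$ are bounded symmetric probability densities with bounded supports.

(C2) $\sum_{\ell\ge1}\rho(\ell)<\infty$.

(C3) The density $p$ is positive and continuous at $x$. The functions $g_0,\ldots,g_3$ exist and are bounded near $(x,y)$, and $g_0$ and $g_3$ are jointly continuous at $(x,y)$. The derivatives $g''(y|x)$ and $\dot g''(y|x)$ exist.

(C4) For each $\ell>0$, the distinct variables among $X_0,Y_0,X_\ell,Y_\ell$ have a bounded joint density. The bound may depend on $\ell$.

(C5) $h_1\to0$, $h_2\to0$ and $nh_1h_2\to\infty$.

The derivatives in $y$ required by (C3) are those that appear in the bias; FYT cover them by a standing assumption of smoothness. Condition (C4) allows coincidences such as $Y_0=X_m$, which arise in autoregression. Define

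$$
\mu_j=\int u^jW(u)\,du,\quad \nu_j=\int u^jW^2(u)\,du,\quad \mu_K=\int v^2K(v)\,dv,\quad \nu_K=\int K^2(v)\,dv .
$$

**Theorem 1.** *Under (C1)–(C5) there are non-random sequences*

$$
\vartheta_{n,1}=\tfrac12\mu_K\,g''(y|x)\,h_2^2+o(h_1^3+h_2^2),
$$

$$
\vartheta_{n,2}=\frac{\mu_4}{6\mu_2}\,g_3(y|x)\,h_1^2+\tfrac12\mu_K\,\dot g''(y|x)\,h_2^2+o(h_1^2+h_2^2)
$$

*such that*

$$
(nh_1h_2)^{1/2}\{\hat g(y|x)-g(y|x)-\vartheta_{n,1}\},\qquad (nh_1^3h_2)^{1/2}\{\hat{\dot g}(y|x)-\dot g(y|x)-\vartheta_{n,2}\}
$$

*converge jointly in distribution to independent centred normal variables with variances*

$$
\sigma_1^2=\frac{g(y|x)\nu_K}{p(x)}\,\frac{\mu_4^2\nu_0-2\mu_2\mu_4\nu_2+\mu_2^2\nu_4}{(\mu_4-\mu_2^2)^2},\qquad
\sigma_2^2=\frac{g(y|x)\nu_K}{p(x)}\,\frac{\nu_2}{\mu_2^2}.
$$

**Remark 1.** FYT assume more. They take the bound in (C4) to be uniform in $\ell$, and they require $nh_1^3h_2\to\infty$. They also require integers $s_n\to\infty$ with

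$$
s_n=o\{(nh_1h_2)^{1/2}\},\qquad \{n/(h_1h_2)\}^{1/2}\rho(s_n)\to0 .
$$

This last condition can fail at ordinary bandwidths. If $h_1=n^{-1/7}$, $h_2=n^{-1/5}$ and $\rho(\ell)$ is of exact order $\ell^{-2}$, it demands both $s_n=o(n^{23/70})$ and $s_n^2/n^{47/70}\to\infty$, which is impossible.

**Remark 2.** In the accepted version of FYT, both variances carry an extra factor $\nu_0$, and the term $\mu_2^2\nu_4$ has coefficient $\frac12$. These are misprints. Replacing $W(u)$ by $cW(cu)$ and $h_1$ by $ch_1$ does not change the estimators, so it must multiply $\sigma_1^2$ by $c$ and $\sigma_2^2$ by $c^3$. The extra $\nu_0$ would give $c^2$ and $c^4$. The coefficient $\frac12$ disagrees with the covariance matrix in their own appendix.

## 3 Initial-value sensitivity

### 3.1 The measure and its estimator

To second order in $\delta$, the squared $L^2$-distance between $g(\cdot|x+\delta)$ and $g(\cdot|x)$ is governed by $I_1(x)$ below. FYT estimate it by substitution:

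$$
I_1(x)=\int\dot g(y|x)^2\,dy,\qquad \hat I_1(x)=\int\hat{\dot g}(y|x)^2\,dy .
$$

These integrals involve every $y$, so the local condition (C3) has to be understood globally. FYT assume in general terms that $g$ is smooth and that differentiation in $x$ commutes with integration in $y$. We use the following explicit form of these assumptions.

(C6) Condition (C3) holds at $(x,y)$ for every $y$. The functions $g_j(y|z)$, $0\le j\le3$, are bounded over all $y$ and all $z$ in a neighbourhood of $x$, and $\dot g''(\cdot|x)$ is bounded. Further, as $t\to0$,

$$
\int|g(y|x+t)-g(y|x)-t\dot g(y|x)|\,dy=o(|t|). \tag{3.1}
$$

Relation (3.1) follows from the usual condition for differentiating under the integral sign, that $|\dot g(\cdot|z)|$ have an integrable bound for $z$ near $x$. It implies that $\dot g(\cdot|x)$ is integrable, so all the integrals in the next theorem are finite.

### 3.2 An asymptotic result

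**Theorem 2.** *Suppose that (C1)–(C6) hold and that $nh_1^3h_2^2\to\infty$. Then there is a non-random sequence*

$$
\vartheta_n=h_1^2\,\frac{\mu_4}{3\mu_2}\int\dot g(y|x)g_3(y|x)\,dy+h_2^2\,\mu_K\int\dot g(y|x)\dot g''(y|x)\,dy+o(h_1^2+h_2^2)
$$

*such that $(nh_1^3)^{1/2}\{\hat I_1(x)-I_1(x)-\vartheta_n\}$ converges in distribution to $N\{0,\,4\nu_2\tau^2/(\mu_2^2\,p(x))\}$, where*

$$
\tau^2=\int\dot g(y|x)^2g(y|x)\,dy-\Big\{\int\dot g(y|x)g(y|x)\,dy\Big\}^2 .
$$

The bias and variance here agree with those of FYT.

## Appendix — Proofs

Dependence is handled by one bound and one lemma. The bound is immediate from the definition of $\rho$: for square integrable $f$,

$$
\mathrm{var}\Big\{\sum_{i=1}^nf(X_i,Y_i)\Big\}\le n\Big\{1+2\sum_{\ell\ge1}\rho(\ell)\Big\}Ef^2(X_0,Y_0). \tag{A.1}
$$

**Lemma.** *Assume (C2), and let $Z_k=f_n(X_k,Y_k)$, where the $f_n$ are real and $\sup|f_n|\to0$. Suppose that*

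$$
nEZ_0^2\to\sigma^2<\infty,\qquad n(E|Z_0|)^2\to0,\qquad nE|Z_0Z_\ell|\to0\ \text{ for each fixed }\ell\ge1 .
$$

*Then $\sum_{k=1}^n(Z_k-EZ_k)$ converges in distribution to $N(0,\sigma^2)$.*

*Proof.* Fix a real $t$. Put $u_k=e^{itZ_k}-1$, $P_k=e^{it(Z_1+\cdots+Z_k)}$, $P_0=1$ and $\phi=Ee^{itZ_0}$. Write $\mathrm{cov}(U,V)=E(UV)-EU\,EV$ also for complex variables. Since $P_j-P_{j-1}=u_jP_{j-1}$,

$$
EP_k-\phi\,EP_{k-1}=\mathrm{cov}(u_k,P_{k-1})=\sum_{j=1}^{k-1}\mathrm{cov}(u_k,\,u_jP_{j-1}).
$$

The variable $u_jP_{j-1}$ depends only on observations up to time $j$, and $|u_jP_{j-1}|=|u_j|\le|tZ_j|$. The $j$th term therefore has modulus at most $t^2c_n(k-j)/n$, where

$$
c_n(\ell)=\min\{\,2\rho(\ell)\,nEZ_0^2,\ \ nE|Z_0Z_\ell|+n(E|Z_0|)^2\,\}.
$$

The first bound is the definition of $\rho$, applied to real and imaginary parts, and the second is the triangle inequality. Multiplying by $\phi^{n-k}$ and summing over $k$ gives

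$$
|EP_n-\phi^n|\le t^2\sum_{\ell\ge1}c_n(\ell). \tag{A.2}
$$

Each $c_n(\ell)$ tends to zero and is at most a constant times $\rho(\ell)$. Hence the right side tends to zero by dominated convergence.

Now $\phi^n$ is the characteristic function of a sum of $n$ independent copies of $Z_0$. After centring, these copies are bounded by $2\sup|f_n|\to0$, and their total variance tends to $\sigma^2$. Lindeberg's theorem, or Chebyshev's inequality if $\sigma=0$, gives $e^{-itnEZ_0}\phi^n\to e^{-\sigma^2t^2/2}$. By (A.2), $e^{-itnEZ_0}EP_n$ has the same limit. ∎

**Proof of Theorem 1.** Coordinates are numbered $0,1,2$. Let $r(u)=(1,u,u^2)^T$, $R(u)=r(u)W(u)$ and $U_i=(X_i-x)/h_1$, and put

$$
\hat S=\frac1{nh_1}\sum_{i=1}^nR(U_i)r(U_i)^T,\qquad \hat T=\frac1{nh_1}\sum_{i=1}^nR(U_i)K_{h_2}(Y_i-y).
$$

We have $E\hat S\to p(x)S$, where $S=\int Rr^T$ is positive definite, and (A.1) gives $\hat S-E\hat S=O_p\{(nh_1)^{-1/2}\}$. The first two coordinates of $S^{-1}R(u)$ are

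$$
W_0(u)=\frac{\mu_4-\mu_2u^2}{\mu_4-\mu_2^2}\,W(u),\qquad W_1(u)=\frac{u}{\mu_2}\,W(u).
$$

The normal equations of (2.1) say that $\hat b:=(\hat\beta_0,h_1\hat\beta_1,h_1^2\hat\beta_2)^T=\hat S^{-1}\hat T$. Define $b=(E\hat S)^{-1}E\hat T$. Then

$$
\hat S(\hat b-b)=\hat T-\hat Sb=(\hat T-E\hat T)-(\hat S-E\hat S)b . \tag{A.3}
$$

We take $\vartheta_{n,1}=b_0-g(y|x)$ and $\vartheta_{n,2}=b_1/h_1-\dot g(y|x)$. The two variables in the theorem are then the first two coordinates of $(nh_1h_2)^{1/2}(\hat b-b)$.

*(a) The bias.* Let $w_n(u)=(E\hat S)^{-1}R(u)p(x+h_1u)$. Then $\int w_nr^T$ is the identity matrix, $w_n\to S^{-1}R$ uniformly, and

$$
b=\iint w_n(u)K(v)\,g(y+h_2v\,|\,x+h_1u)\,du\,dv . \tag{A.4}
$$

In particular, $b\to(g(y|x),0,0)^T$. By (C3), uniformly over the supports of the kernels,

$$
g(y+h_2v\,|\,x+h_1u)=\sum_{j=0}^2\frac{(h_1u)^j}{j!}\,g_j(y+h_2v|x)+\frac{(h_1u)^3}{6}\{g_3(y|x)+o(1)\}.
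$$

Substituting in (A.4) gives, for $j=0,1$,

$$
b_j=h_1^j\int K(v)g_j(y+h_2v|x)\,dv+\frac{h_1^3}{6}\Big\{g_3(y|x)\int u^3W_j(u)\,du+o(1)\Big\}. \tag{A.5}
$$

As $K$ is symmetric, the first integral is $g_j(y|x)+\frac12\mu_Kg_j''(y|x)h_2^2+o(h_2^2)$. The second is $0$ for $j=0$ and $\mu_4/\mu_2$ for $j=1$. This proves the expansions of $\vartheta_{n,1}$ and $\vartheta_{n,2}$.

*(b) The limit law.* For $a\in R^3$, let

$$
Z_i=(nh_1h_2)^{-1/2}\,a^TR(U_i)\,K\{(Y_i-y)/h_2\},
$$

so that $\sum(Z_i-EZ_i)=(nh_1h_2)^{1/2}a^T(\hat T-E\hat T)$. These variables tend to zero uniformly by (C5), and a change of variables gives

$$
nEZ_0^2\to p(x)g(y|x)\nu_K\int(a^TR)^2,\qquad n(E|Z_0|)^2=O(h_1h_2).
$$

To check the last hypothesis of the lemma, note that $X_m=X_0$ almost surely is impossible for $m>0$, since stationarity would give $\rho(km)=1$ for all $k$. Also, $X_t$ and $Y_t$ are distinct, as they have a joint density. At least three of $X_0,Y_0,X_\ell,Y_\ell$ are therefore distinct: otherwise $(X_\ell,Y_\ell)$ would be a permutation of $(X_0,Y_0)$, forcing $X_{2\ell}=X_0$.

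The event $Z_0Z_\ell\ne0$ confines $X_0$ and $X_\ell$ to an interval of length $O(h_1)$, and $Y_0$ and $Y_\ell$ to one of length $O(h_2)$. By (C4), its probability is $O\{h_1h_2(h_1+h_2)\}$. Thus $nE|Z_0Z_\ell|=O(h_1+h_2)$, and the lemma applies.

The last term of (A.3), multiplied by $(nh_1h_2)^{1/2}$, is $O_p(h_2^{1/2})$. The Cramér–Wold device and Slutsky's theorem now give

$$
(nh_1h_2)^{1/2}(\hat b-b)\xrightarrow{\ \mathcal L\ }N\Big\{0,\ \frac{g(y|x)\nu_K}{p(x)}\int(S^{-1}R)(S^{-1}R)^T\Big\}.
$$

The integrals $\int W_0^2$ and $\int W_1^2$ yield $\sigma_1^2$ and $\sigma_2^2$, and $\int W_0W_1=0$ by symmetry. ∎

**Proof of Theorem 2.** We now regard $\hat T$, $\hat b$ and $b$ as functions of $y$, and abbreviate $\dot g(\cdot|x)$ to $\dot g$. Put $d_n=b_1/h_1$ and $e_n=(\hat b_1-b_1)/h_1$, so that

$$
\hat I_1(x)=\int d_n^2+\int e_n^2+2\int d_ne_n .
$$

We take $\vartheta_n=\int d_n^2-I_1(x)$ and treat the three terms in turn.

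*(c) The bias.* The coordinate $w_{n,1}$ satisfies $\int w_{n,1}=0$ and $\int u\,w_{n,1}(u)\,du=1$. Hence (A.4) and (3.1) give $\int|d_n-K_{h_2}*\dot g|\to0$. Since $\dot g$ is integrable, $K_{h_2}*\dot g\to\dot g$ in $L^1$, and so $d_n\to\dot g$ in $L^1$.

By (A.5), $d_n-\dot g=h_1^2A_n+h_2^2B_n$, where pointwise

$$
A_n:=\frac{d_n-K_{h_2}*\dot g}{h_1^2}\to\frac{\mu_4}{6\mu_2}\,g_3(\cdot|x),\qquad
B_n:=\frac{K_{h_2}*\dot g-\dot g}{h_2^2}\to\tfrac12\mu_K\dot g'' .
$$

By (C6) and Lagrange's form of the Taylor remainders, $A_n$ and $B_n$ are uniformly bounded, and hence so is $d_n$. Therefore

$$
\vartheta_n=\int(h_1^2A_n+h_2^2B_n)(d_n+\dot g)=2\int(h_1^2A_n+h_2^2B_n)\,\dot g+o(h_1^2+h_2^2).
$$

Dominated convergence gives the stated expansion.

*(d) The quadratic term.* By (A.4), $b$ is uniformly bounded and $\int|b|\le\int|w_n|=O(1)$, so $\int|b|^2=O(1)$. Integrating (A.1) over $y$ gives $E\int|\hat T-E\hat T|^2=O\{(nh_1h_2)^{-1}\}$. It follows from (A.3) that

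$$
(nh_1^3)^{1/2}\int e_n^2=O_p\{(nh_1^3h_2^2)^{-1/2}\}=o_p(1).
$$

*(e) The linear term.* Let $\psi_n=K_{h_2}*d_n$ and $\gamma_n=\int b\,d_n$. By (a) and (c), $\psi_n$ is uniformly bounded, $\psi_n\to\dot g$ in $L^1$, and $\gamma_n\to(\int\dot g(y|x)g(y|x)\,dy,0,0)^T$. Integrating (A.3) against $d_n$ gives, for $a\in R^3$,

$$
(nh_1)^{1/2}a^T\hat S\int(\hat b-b)d_n=\sum_{i=1}^nZ_i,\qquad
Z_i=(nh_1)^{-1/2}a^TR(U_i)\{\psi_n(Y_i)-r(U_i)^T\gamma_n\}.
$$

These $Z_i$ have mean zero, because $E(\hat T-\hat Sb)=0$. They tend to zero uniformly, and $n(E|Z_0|)^2=O(h_1)$. Further,

$$
nEZ_0^2=\iint\{a^TR(u)\}^2\{\psi_n(y)-r(u)^T\gamma_n\}^2\,p(x+h_1u)\,g(y|x+h_1u)\,dy\,du\ \to\ p(x)\tau^2\int(a^TR)^2 .
$$

For the limit, first replace $g(y|x+h_1u)$ by $g(y|x)$, using (3.1). Then replace $\psi_n$ by $\dot g$, using convergence in $L^1$ and the boundedness of $\psi_n$, $\dot g$ and $g(\cdot|x)$.

Finally, let $W$ vanish outside $[-L,L]$ and put $J=[x-Lh_1,x+Lh_1]$. Since $X_0$ and $X_\ell$ are distinct, (C4) gives, for fixed $\ell$ and $M$,

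$$
\mathrm{pr}(X_0\in J,\ X_\ell\in J)\le O(h_1^2)+2\,\mathrm{pr}(X_0\in J,\ |Y_0|>M).
$$

Together with (3.1), this bounds $\limsup nE|Z_0Z_\ell|$ by a constant, not depending on $M$, times $\int_{|y|>M}g(y|x)\,dy$. Letting $M\to\infty$ verifies the last hypothesis of the lemma.

As in (b), it follows that $(nh_1)^{1/2}\int(\hat b-b)d_n$ is asymptotically centred normal with covariance matrix $\{\tau^2/p(x)\}\int(S^{-1}R)(S^{-1}R)^T$. Its middle coordinate is $(nh_1^3)^{1/2}\int d_ne_n$, whose limit has variance $\nu_2\tau^2/\{\mu_2^2p(x)\}$. Combining this with (c) and (d) completes the proof. ∎
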